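# A Direct Proof of the Error Bound for Hybrid Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid approximate linear programming (HALP) fits a linear value function to a Markov decision process with discrete and continuous variables. Its main guarantee, due to Kveton, Hauskrecht, and Guestrin, bounds the error of the fit by the best error attainable with the basis functions plus a penalty for violated constraints. In this paper, we prove this guarantee with the same constants and without auxiliary lemmas. The key observation is that every function in a certain band above the optimal value function satisfies all constraints. We also show that the constants cannot be reduced, and examine the role of unbounded basis functions.

## 1. Introduction

The optimal value function of a large Markov decision process (MDP) can seldom be computed exactly. Approximate linear programming (Schweitzer & Seidmann, 1985) looks for a substitute in the span of a few basis functions. For finite MDPs, de Farias and Van Roy (2003) proved that the substitute is accurate if some member of the span is accurate in a max-norm weighted by a Lyapunov function.

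Continuous variables produce infinitely many constraints, and a solver can enforce only some of them. Guestrin, Hauskrecht, and Kveton (2004) and Kveton, Hauskrecht, and Guestrin (2006) extended the guarantee to this setting. Their final bound is Theorem 6 of the 2006 paper, which contains its Theorems 2 and 3 as special cases. The Lyapunov part of the bound is not proved there. Instead, the reader is referred to the finite-state argument.

We give a complete proof in three short steps. The earlier argument estimates how badly a good approximation violates the constraints, then how much of the violation a shift repairs, and then how far the shifted function lies from the optimum. We replace these three estimates with one two-sided inequality. The only fact that we use about the optimal value function is that it is a bounded solution of the Bellman equation.

Sections 2 and 3 fix the setting and review earlier proofs. Section 4 states and discusses the results, and Appendix A contains the proofs. States and actions are written as $\mathbf{x}$ and $\mathbf{a}$. All functions of the state are measurable, and an inequality between functions is meant at every state.

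## 2. Hybrid Factored MDPs

A *hybrid factored MDP* consists of a state space $\mathbf{X}$ and an action space $\mathbf{A}$ described by discrete and continuous variables, a transition model $P(\mathbf{x}' \mid \mathbf{x}, \mathbf{a})$, and a bounded reward $R(\mathbf{x}, \mathbf{a})$. Rewards are discounted by $\gamma \in [0,1)$. The factorization of $P$ and $R$ matters only for computation, so we allow an arbitrary probability kernel $P$. We abbreviate:

$$R_{\mathbf{a}}(\mathbf{x}) = R(\mathbf{x}, \mathbf{a}), \qquad P_{\mathbf{a}} V(\mathbf{x}) = \mathrm{E}_{P(\mathbf{x}' \mid \mathbf{x}, \mathbf{a})}[V(\mathbf{x}')].$$

Each operator $P_{\mathbf{a}}$ is linear, preserves inequalities, and leaves constants unchanged.

**Optimal value function:** As in Kveton et al. (2006), the target $V^*$ is given by the Bellman equation. It is the bounded function satisfying:

$$V^* = \sup_{\mathbf{a}} \left[ R_{\mathbf{a}} + \gamma P_{\mathbf{a}} V^* \right]. \tag{1}$$

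**Linear approximation:** Given finitely many basis functions $f_i$, we write $V^{\mathbf{w}} = \sum_i w_i f_i$. The basis functions are bounded. Kveton et al. assume this implicitly when they apply the contraction property of the Bellman operator to $V^{\mathbf{w}}$. Section 4.3 weakens the assumption and shows that it cannot be dropped altogether.

## 3. Hybrid Approximate Linear Programming

Let $\psi$ be a probability distribution on $\mathbf{X}$ that expresses the relevance of states. For a set $\mathcal{C}$ of state-action pairs, the *relaxed HALP* is:

$$\begin{aligned} \text{minimize}_{\mathbf{w}} \quad & \mathrm{E}_\psi[V^{\mathbf{w}}] \\ \text{subject to:} \quad & V^{\mathbf{w}}(\mathbf{x}) \ge R_{\mathbf{a}}(\mathbf{x}) + \gamma P_{\mathbf{a}} V^{\mathbf{w}}(\mathbf{x}) \quad \forall\, (\mathbf{x}, \mathbf{a}) \in \mathcal{C}. \end{aligned} \tag{2}$$

The *complete HALP* is the case $\mathcal{C} = \mathbf{X} \times \mathbf{A}$. We call a function *feasible* if it satisfies the constraints of the complete HALP.

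**Definition 1** *For $\delta \ge 0$, a vector $\mathbf{w}$ is $\delta$-infeasible if every action $\mathbf{a}$ satisfies:*

$$R_{\mathbf{a}} + \gamma P_{\mathbf{a}} V^{\mathbf{w}} \le V^{\mathbf{w}} + \delta. \tag{3}$$

**Definition 2** *A Lyapunov function with factor $\kappa \in [0,1)$ is a strictly positive function $L$ in the span of the basis functions such that every action $\mathbf{a}$ satisfies:*

$$\gamma P_{\mathbf{a}} L \le \kappa L. \tag{4}$$

Errors are measured in the weighted norms:

$$\|f\|_{1,\psi} = \mathrm{E}_\psi |f| \qquad \text{and} \qquad \|f\|_{\infty,1/L} = \sup_{\mathbf{x}} \frac{|f(\mathbf{x})|}{L(\mathbf{x})}.$$

Existing analyses of (2) work with the Bellman operator $\mathcal{T}^* V = \sup_{\mathbf{a}} [R_{\mathbf{a}} + \gamma P_{\mathbf{a}} V]$. We review them in two groups.

**Complete formulations:** The proof of de Farias and Van Roy (2003) starts from the estimate $|\mathcal{T}^* V - \mathcal{T}^* V'| \le \gamma \sup_{\mathbf{a}} P_{\mathbf{a}} |V - V'|$. One application bounds the Bellman residual $V^{\mathbf{w}} - \mathcal{T}^* V^{\mathbf{w}}$ of a good approximation. A second controls the effect of adding a multiple of $L$. Balancing the two yields a feasible function, whose error is then bounded by the triangle inequality. Finally, convergence of value iteration shows that feasible functions dominate $V^*$.

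Taylor, Geer, and Piekut (2014) follow this plan for regularized programs. Beuchat, Georghiou, and Lygeros (2020) follow it for iterated Bellman inequalities in continuous spaces. In both works, feasibility is reached through a sequence of lemmas.

**Relaxed formulations:** Kveton et al. (2006, Proposition 5) construct a second feasible function by adding a constant to the relaxed solution, and compare it with an optimal solution of the complete HALP. Desai, Farias, and Moallemi (2012) analyze a program with slack variables, again through the Bellman residual. Lakshminarayanan, Bhatnagar, and Szepesvári (2018) compare relaxed solutions with members of the span that dominate $V^*$. This one-sided view is related to ours, but their bound has a different relaxation term and a larger constant.

## 4. Error Bounds

The following statement is Theorem 6 of Kveton et al. (2006). We write an infimum in place of their minimum, since it need not be attained for our proof.

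**Theorem 1 (Kveton et al., 2006)** *Suppose that $\widehat{\mathbf{w}}$ is optimal for the relaxed HALP (2) and is $\delta$-infeasible. Then every Lyapunov function $L$ with factor $\kappa$ gives:*

$$\left\| V^* - V^{\widehat{\mathbf{w}}} \right\|_{1,\psi} \le \frac{2\, \mathrm{E}_\psi[L]}{1 - \kappa} \inf_{\mathbf{w}} \left\| V^* - V^{\mathbf{w}} \right\|_{\infty,1/L} + \frac{2\delta}{1 - \gamma}.$$

Their Theorems 3 and 2 follow at once.

**Corollary 1** *Every optimal solution $\widetilde{\mathbf{w}}$ of the complete HALP satisfies:*

$$\left\| V^* - V^{\widetilde{\mathbf{w}}} \right\|_{1,\psi} \le \frac{2\, \mathrm{E}_\psi[L]}{1 - \kappa} \inf_{\mathbf{w}} \left\| V^* - V^{\mathbf{w}} \right\|_{\infty,1/L}.$$

*If the span contains the constants, this error is also at most $\frac{2}{1-\gamma} \inf_{\mathbf{w}} \|V^* - V^{\mathbf{w}}\|_\infty$.*

**Proof:** Take $\mathcal{C} = \mathbf{X} \times \mathbf{A}$ and $\delta = 0$ in Theorem 1. For the second claim, take $L \equiv 1$ and $\kappa = \gamma$. $\square$

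### 4.1 A Band of Feasible Functions

Our proof rests on the band:

$$V^* + \kappa c L \;\le\; U \;\le\; V^* + c L,$$

where $c \ge 0$. A backup $U \mapsto R_{\mathbf{a}} + \gamma P_{\mathbf{a}} U$ sends anything below the upper edge to something below the lower edge. Hence, every function in the band is feasible.

The band also explains the constant in Theorem 1. Its width is $(1-\kappa)cL$, while an error between $-\epsilon L$ and $\epsilon L$ needs a width of $2\epsilon L$. The two widths agree when $c = 2\epsilon/(1-\kappa)$, and the upper edge is then the error bound.

Several ingredients are inherited. The function that we place in the band is the shifted approximation of de Farias and Van Roy (2003). The lower bound in our second step is standard (see, e.g., Petrik, Taylor, Parr, & Zilberstein, 2010), and we derive it by the usual maximum principle. Our last step is a pointwise form of the triangle inequality argument of Guestrin et al. (2004) and Desai et al. (2012).

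Our contribution is to locate the shifted function relative to $V^*$ first, and to read both its feasibility and its error from that location. The earlier proof is also elementary, but this order makes its intermediate results unnecessary:

| Task | Earlier proof | This proof |
|---|---|---|
| Feasibility of the shifted function | Estimate for $\mathcal{T}^* V - \mathcal{T}^* V'$, residual bound, shift bound, and their balancing | Line (6) |
| Error of the shifted function | Separate norm estimate | Upper edge of the band |
| Lower bound on the solution | Monotonicity, contraction, and a limit of iterates | Line (8) |
| Dropped constraints | Second feasible function and an optimum of the complete HALP | A term $\delta$ in line (8) |

In particular, the proof requires no optimal policy, no optimal solution of the complete HALP, and no constant basis function. It never iterates $\mathcal{T}^*$, so the measurability of these iterates under continuous actions is not an issue.

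### 4.2 A Simple Example

Neither factor of 2 in Theorem 1 can be reduced. The next example approaches both terms of the bound simultaneously.

**Example 1** Fix $\epsilon, \delta \ge 0$ and $p \in (0,1)$, and let $c = 2\epsilon/(1-\gamma)$ and $d = \delta/(1-\gamma)$. Consider an MDP with three states and one action. States 1 and 2 are absorbing and have zero reward. State 3 has reward $2\epsilon$ and moves to states 1 and 2 with probabilities $1-p$ and $p$. Thus $V^* = (0, 0, 2\epsilon)$. We choose:

$$\psi = (1-p,\ p,\ 0), \qquad f_0 = L = (1,1,1), \qquad f_1 = \left(-1,\ \tfrac{1-p}{p},\ 0\right), \qquad \kappa = \gamma.$$

Every $\mathbf{w}$ satisfies $\mathrm{E}_\psi[V^{\mathbf{w}}] = V^{\mathbf{w}}(3) = w_0$. It follows that:

$$\|V^* - V^{\mathbf{w}}\|_\infty \ge \max\{|w_0|,\ |2\epsilon - w_0|\} \ge \epsilon,$$

with equality at $\mathbf{w} = (\epsilon, 0)$. So the bound in Theorem 1 equals $c + 2d$.

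Keep only the constraint at state 3. The relaxed HALP then minimizes $w_0$ subject to $w_0 \ge c$, and $\widehat{\mathbf{w}} = (c,\ c+d)$ is an optimal solution. Since $V^{\widehat{\mathbf{w}}}(1) = -d$ and $V^{\widehat{\mathbf{w}}}(2) \ge 0$, this solution is $\delta$-infeasible. Its error is:

$$\left\| V^* - V^{\widehat{\mathbf{w}}} \right\|_{1,\psi} = c + 2(1-p)d.$$

The error equals the bound when $\delta = 0$, and tends to it as $p \to 0$ otherwise.

### 4.3 Unbounded Basis Functions

Apart from ensuring that expectations exist, boundedness serves only to make one supremum finite. A growth condition does this equally well.

**Proposition 1** *Let $M \ge 1$ be a real-valued function, and let $\lambda \in [0,1)$ satisfy $\gamma P_{\mathbf{a}} M \le \lambda M$ for all $\mathbf{a}$. Theorem 1 remains true if every basis function $f_i$ is $\psi$-integrable and $|f_i|/M$ is bounded.*

One admissible choice is $M = 1 + L$ with $\lambda = \max\{\gamma, \kappa\}$. With no growth condition at all, the bound is false.

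**Example 2** Consider states $(s,x) \in \{-1,1\} \times [0,1]$, one action, zero reward, uniform $\psi$, and $\gamma > 0$. Let $g(x) = x^{-1/2}$ for $x > 0$ and $g(0) = 1$. The variable $s$ never changes, and $x'$ has a beta distribution with parameters $(\alpha, 1)$, where:

$$\alpha = \frac{g(x)}{2(g(x) - \gamma)} > \frac12.$$

Then $\mathrm{E}[g(x')] = \alpha/(\alpha - \frac12) = g(x)/\gamma$. Take $f_0 \equiv 1$ and $f_1 = s\,g(x)$, so that $\gamma P_{\mathbf{a}} f_1 = f_1$ and $\mathrm{E}_\psi[f_1] = 0$. The complete HALP minimizes $w_0$ subject to $w_0 \ge 0$, so $\mathbf{w} = (0,1)$ is optimal. Its error is $\mathrm{E}_\psi |f_1| = 2$. However, $V^* = 0$ lies in the span, and the bound with $L \equiv 1$ and $\delta = 0$ would be zero.

## 5. Conclusions

The HALP error bound follows from two one-step comparisons with the Bellman equation. The first shows that a band above $V^*$ is feasible, which limits the mean of the solution from above. The second shows that a nearly feasible function cannot fall far below $V^*$. Example 1 rules out smaller universal constants, so an improvement would have to use more information, such as the factored structure or the way the constraints are selected.

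## Appendix A. Proofs

**Proof of Theorem 1:** Write $\widehat{V} = V^{\widehat{\mathbf{w}}}$. Fix any $\mathbf{w}$ for which $\epsilon = \|V^* - V^{\mathbf{w}}\|_{\infty,1/L}$ is finite. If there is none, the bound is infinite. Set:

$$c = \frac{2\epsilon}{1-\kappa}, \qquad d = \frac{\delta}{1-\gamma}.$$

First, we bound the mean of $\widehat{V}$ from above. The function $U = V^{\mathbf{w}} + (c - \epsilon)L$ lies in the span of the basis functions. Since $|V^{\mathbf{w}} - V^*| \le \epsilon L$ and $c - 2\epsilon = \kappa c$:

$$V^* + \kappa c L \;\le\; U \;\le\; V^* + cL. \tag{5}$$

For every action $\mathbf{a}$, the upper bound in (5), then (1) and (4), and then the lower bound in (5) give:

$$R_{\mathbf{a}} + \gamma P_{\mathbf{a}} U \;\le\; R_{\mathbf{a}} + \gamma P_{\mathbf{a}} V^* + c\,\gamma P_{\mathbf{a}} L \;\le\; V^* + \kappa c L \;\le\; U. \tag{6}$$

Thus $U$ satisfies every constraint of (2). By the optimality of $\widehat{\mathbf{w}}$ and (5):

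$$\mathrm{E}_\psi[\widehat{V} - V^*] \;\le\; \mathrm{E}_\psi[U - V^*] \;\le\; c\,\mathrm{E}_\psi[L]. \tag{7}$$

Second, we bound $\widehat{V}$ from below. The number $b = \sup_{\mathbf{x}} [V^*(\mathbf{x}) - \widehat{V}(\mathbf{x})]$ is finite because both functions are bounded. For every action $\mathbf{a}$, the inequality $V^* \le \widehat{V} + b$ and (3) give:

$$R_{\mathbf{a}} + \gamma P_{\mathbf{a}} V^* \;\le\; R_{\mathbf{a}} + \gamma P_{\mathbf{a}} \widehat{V} + \gamma b \;\le\; \widehat{V} + \delta + \gamma b. \tag{8}$$

By (1), the supremum of the left side over $\mathbf{a}$ is $V^*$. Therefore $b \le \delta + \gamma b$, which means that $\widehat{V} - V^* \ge -d$.

Finally, since $d \ge 0$, every real number $t \ge -d$ satisfies $|t| \le t + 2d$. Together with (7), this yields:

$$\left\| V^* - \widehat{V} \right\|_{1,\psi} \;\le\; \mathrm{E}_\psi[\widehat{V} - V^*] + 2d \;\le\; \frac{2\,\mathrm{E}_\psi[L]}{1-\kappa}\,\epsilon + \frac{2\delta}{1-\gamma}.$$

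Taking the infimum over $\mathbf{w}$ completes the proof. $\square$

**Proof of Proposition 1:** The assumptions make every member of the span integrable under $\psi$ and under each transition distribution. So the first and last steps above are unchanged. In the second step, let $b$ be the least nonnegative number such that $V^* \le \widehat{V} + d + bM$. It exists because $V^*$ and $\widehat{V}/M$ are bounded and $M \ge 1$. By (3) and the identity $\delta + \gamma d = d$, every action $\mathbf{a}$ satisfies:

$$R_{\mathbf{a}} + \gamma P_{\mathbf{a}} V^* \;\le\; R_{\mathbf{a}} + \gamma P_{\mathbf{a}} \widehat{V} + \gamma d + \lambda b M \;\le\; \widehat{V} + d + \lambda b M.$$

The supremum over $\mathbf{a}$ and the minimality of $b$ give $b \le \lambda b$. Hence $b = 0$, and $\widehat{V} - V^* \ge -d$ as before. $\square$
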